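# Tolerant Algorithms under Limited Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose an algorithm sees its input only through a primitive whose answers are each wrong with probability at most $p$ and never change. The algorithm is *tolerant* if it fails with probability at most $f(p)$ on inputs of every size, where $f(p)\to0$ as $p\to0$. Klein, Penninger, Sohler and Woodruff (ESA, 2011) studied four problems in this model, assuming mutually independent errors. How far can that assumption be weakened? If the errors are only $t$-wise independent and $p$ is below an absolute constant, we show that

- the maximum of $n$ keys can be found tolerantly if and only if $t\ge4$; for $t\in\{2,3\}$ and fixed $p$, the best success probability is $\Theta(1/\log n)$, even with unlimited time,
- for fixed $p$ and $2\le t\le c_p\log n$, the best rank error that sorting can guarantee with probability $1/2$ is $\Theta(t\,n^{1/\lfloor t/2\rfloor})$,
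- a sorted array can be searched tolerantly if and only if $t\ge2$,
- planar linear programs in general position can be solved tolerantly, with the primitives of Klein et al., if and only if $t\ge2$.

The main construction is an exactly $t$-wise independent comparator under which some small keys cannot be told apart from the maximum.

## 1 Introduction

Comparisons and sidedness tests separate an algorithm from the representation of its data. When such a primitive is faulty, asking again need not help: a rounding error recurs, and a match cannot be replayed. Klein et al. [6] showed that several basic tasks remain solvable, because a wrong answer can be outvoted by the answers to different queries.

Their analysis assumes that different queries fail independently. Yet the causes that make errors persistent also tend to correlate them, since one awkward operand takes part in many queries. We therefore ask how much independence tolerance requires.

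Every possible query has an error bit, which is drawn once. We speak of *$(t,p)$-errors* if each bit equals 1 with probability at most $p$ and any $t$ of the bits are mutually independent. For $t=1$ only the marginals are restricted. The joint distribution may depend on the input, but it is independent of the algorithm's coins. The algorithm knows $t$ and $p$, and its guarantee must hold for every input and every such distribution.

**Previous work.** Braverman and Mossel [1] sort under independent persistent errors with *dislocation* $O(\log n)$. The dislocation is the largest distance between a key's output position and its rank. Klein et al. [6] reach this accuracy in $O(n^2)$ time. They also find the maximum in linear time with failure probability $O(p^{1/2-\varepsilon})$, search in $O(\log n\log\log n)$ time, and solve planar linear programs in $O(n\log n)$ time. Geissmann et al. [5] sort with optimal dislocation in $O(n\log n)$ time, and locate a key approximately in $O(\log n)$ time. Errors that are redrawn at each query are treated by Feige et al. [4] and, for geometry, by Eppstein et al. [3]. We know of no earlier bounds for these problems under $t$-wise independent errors.

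Independence thresholds are familiar from hashing. For example, linear probing needs exactly 5-wise independence [9, 10]; see also [7]. We borrow from that work the idea of balancing a rare extreme outcome against unusually regular ones, on each of logarithmically many scales. Those lower bounds defeat one fixed algorithm. Ours must defeat every algorithm, including one that looks for traces of the balancing. We also use a theorem of Peled, Yadin and Yehudayoff [11] on $t$-wise independent bits.

**Our results.** Throughout, $p_0$ is a sufficiently small absolute constant. In Section 2 we show that, for $p\le p_0$ and $n\ge p^{-4}$, the best probability of finding the maximum is $1/(1+\Theta(\lambda))$, where

$$\lambda=p+q\log n,\qquad q=\begin{cases}p&t=2,\\ p^2&t=3,\\ 0&t\ge4.\end{cases}$$

The lower bound allows all comparisons to be made, whereas the matching algorithm takes $O(n\log(1/p))$ time. In Section 3 the same construction gives the tight bound for sorting. In particular, for fixed $p\le p_0$, the $O(\log n)$ dislocation of [1, 6] is attainable exactly when $t=\Omega(\log n)$.

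In Sections 4 and 5 we show that pairwise independence is necessary and sufficient for searching and for planar linear programming in general position. The latter may be unexpected, since [6] solves linear programs by maximum finding. The explanation is that two lines can be compared at many nearby abscissae. Our linear programming algorithm takes polynomial time; we do not match the running time of [6].

## 2 Finding the Maximum

Let the keys be $x_1>\dots>x_n$. It is easy to let an occasional small key win most of its comparisons. To preserve $t$-wise independence, however, the other keys must have negatively correlated errors. These correlations could reveal which keys are really above them. We avoid this by letting each key play in advance against a pool of *ghosts*. The maximum and its impostors then copy the results of random ghosts.

Let $t\ge2$, $h=\lfloor t/2\rfloor$ and $0<p\le1/2$. We use the following result [11, Eq. (1.1), Corollary 1.2(3) and Claim 4.2]. There are absolute constants $0<c\le1\le A$ such that, for every $r\ge Ah/p$, there exist $r$ bits of mean $p$ that are $t$-wise independent and all equal 1 with probability at least

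$$a(r)=p^{t-2h}\,(chp/r)^h .$$

**Lemma 2.1.** *Let $r\ge Ah/p$, $0\le\alpha\le a(r)$ and $b\in\{0,1\}^r$. There is a distribution $\rho_{b,\alpha}$ with the following property. A vector that equals $b$ with probability $\alpha$, and is otherwise drawn from $\rho_{b,\alpha}$, has $t$-wise independent coordinates of mean $p$.*

*Proof:* Let $Y_1,\dots,Y_r$ be the bits above, and let $Z_1,\dots,Z_r$ be further independent bits of mean $p/(1-p)$. Put $X_i=Y_i$ if $b_i=1$, and $X_i=(1-Y_i)Z_i$ otherwise. The $X_i$ are $t$-wise independent with mean $p$, and $\Pr[X=b]\ge\alpha$. Remove mass $\alpha$ from $b$ and normalize. ∎

**The construction.** Take $m\ge Ah/p$ ghosts and numbers $0\le\alpha_i\le a(m+i)$ for $2\le i\le n$. Each key will be either a *champion* or *ordinary*. The key $x_1$ is a champion and receives a uniformly random ghost $\gamma_1$. For $i=2,\dots,n$ we proceed as follows.

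1. Draw a uniformly random ghost $\gamma_i$. Form a vector $b_i$ with one coordinate for each earlier ordinary key and one for each ghost. For an ordinary key $x_j$, set $b_i(j)=1-R_j(\gamma_i)$. The ghost coordinates are fresh fair coins.
2. With probability $\alpha_i$, make $x_i$ a champion and set $R_i=b_i$. Otherwise make it ordinary and draw $R_i$ from $\rho_{b_i,\alpha_i}$.
3. For $j<i$, the error bit of $\{x_i,x_j\}$ is $R_i(j)$ if $x_j$ is ordinary. It is $R_i(\gamma_j)$ if $x_j$ is the first champion with ghost $\gamma_j$. In the remaining case it is a fresh bit of mean $p$.

Let $C$ be the set of champions. It contains each $x_i$, $i\ge2$, independently with probability $\alpha_i$. A *collision* occurs if two champions share a ghost. Given $C$, this has probability at most $\binom{|C|}2/m$.

**Lemma 2.2.** *The error bits are $t$-wise independent with mean exactly $p$. Given $C$ and the absence of a collision, the distribution of the table of answers is invariant under all permutations of $C$.*

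*Proof:* Condition on the first $i-1$ steps and on $b_i$. By Lemma 2.1, the coordinates of $R_i$ are $t$-wise independent with mean $p$. The error bits defined in step $i$ are distinct coordinates of $R_i$ or fresh bits, so they have the same property given the past. The first claim follows by induction on $i$.

Now condition on $C$. The vectors $R_j$ of the ordinary keys are generated without reference to the ghosts and coins of the champions. Fix these vectors, and with them all answers between ordinary keys. Given that there is no collision, the champions receive a uniformly random sequence of distinct ghosts, and the answers between champions are independent fair coins.

Finally, consider a champion $x_i$ and an ordinary key $x_j$. The error bit is $R_j(\gamma_i)$ if $j>i$, and $1-R_j(\gamma_i)$ if $j<i$. In both cases, $x_j$ is reported larger exactly when $R_j(\gamma_i)=1$. No part of this description refers to the order of the champions. ∎

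**Theorem 2.1.** *There is an absolute constant $n_0$ such that the following holds for $t\in\{2,3\}$, $0<p\le1/2$ and $n\ge\max\{n_0,p^{-4}\}$. There are $(t,p)$-errors under which every algorithm, given the keys in random order, finds the maximum with probability at most $1/(1+\Omega(p^{t-1}\log n))$.*

*Proof:* Take $m=\lceil\sqrt n\rceil$, so that $mp\ge n^{1/4}\ge A$, and take $\alpha_i=cp^{t-1}/(m+i)$. Then $\Lambda=\sum_i\alpha_i$ is $\Theta(p^{t-1}\log n)$ and at most $\ln n$.

Suppose there is no collision, and reveal to the algorithm all answers and the ranks of all ordinary keys. By Lemma 2.2, each of the $|C|$ remaining input positions is equally likely to hold $x_1$. We have

$$\mathbf E\frac1{|C|}=\int_0^1\prod_i(1-\alpha_iu)\,du\le\frac{1-e^{-\Lambda}}\Lambda\le\frac1{1+\Lambda/2},\qquad \mathbf E\binom{|C|}2\le\Lambda+\Lambda^2 .$$

The success probability is therefore at most $1/(1+\Lambda/2)+\Lambda(1+\Lambda)/m$. This is at most $1/(1+\Lambda/4)$, because $m\ge4(1+\Lambda)^3$ for $n\ge n_0$. ∎

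**The algorithm.** Let $t\ge2$ and $p\le p_0$. As in [6], we prune the candidates using samples of growing size. Since unused comparisons are no longer fresh, the analysis will only count errors against sets defined by the true order. Let $k_0$ be the least power of two with $k_0\ge n$, and let $\theta_k=pk/k_0$.

```
HalvingMax
1. M = the set of all keys
2. for k = k_0, k_0/2, ..., 1 do
3.     if M is empty or |M| > 3k then give up
4.     for each x in M, estimate the number loss(x) of keys in M that are
       reported larger than x, from Θ(log(1/θ_k)) random members of M
5.     keep in M the keys whose estimate is less than k/2
6. output a key of M
```

The running time is $O(\sum_kk\log(1/\theta_k))=O(n\log(1/p))$.

**Analysis.** Let $d(x)$ be the number of keys larger than $x$, and put

$$U_k=\{x:d(x)<3k/4\},\qquad W_k=\{x:d(x)<5k/4\}.$$

Let $M_k$ be the set $M$ at the start of stage $k$, and let $M_{1/2}$ be the final set. Call $M_k$ *sound* if $|M_k\setminus W_k|$ and $|U_k\setminus M_k|$ are both less than $k/32$. Both $W_k$ and a sound $M_k$ have at most $3k$ elements. Call a key *noisy at $k$* if at least $k/32$ of its comparisons with $W_k$ are wrong.

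**Lemma 2.3.** *Let $M_k$ be sound. Suppose that $x\in M_k$ is not noisy at $k$ and that its estimate is within $k/32$ of $\mathrm{loss}(x)$. Then $x$ is kept if $x\in U_{k/2}$, and removed if $x\notin W_{k/2}$.*

*Proof:* The number of keys in $M_k$ that are truly larger than $x$ lies between $\min\{d(x),3k/4\}-k/32$ and $d(x)$. It differs from $\mathrm{loss}(x)$ by at most $k/16$, and hence from the estimate by at most $3k/32$. So the estimate is below $k/2$ if $d(x)<3k/8$, and at least $k/2$ if $d(x)\ge5k/8$. ∎

Let $X$ count the errors between a fixed key and $W_k$. Its mean satisfies $\mu\le3pk\le k/64$. For $t=2$, $t=3$ and $t\ge4$, respectively,

$$\mathbf E(X-\mu)^2\le\mu,\qquad \mathbf E\,X(X-\mu)^2\le\mu+\mu^2,\qquad \mathbf E(X-\mu)^4\le\mu+3\mu^2 .$$

By Markov's inequality, the key is noisy at $k$ with probability at most $\beta(k)=B(p/k^2+q/k)$ for a constant $B$. Note that $2\beta(k)\le\beta(k/2)\le4\beta(k)$.

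Given the errors and the earlier stages, the estimates of stage $k$ are independent. By Hoeffding's inequality, each is off by more than $k/32$ with probability at most $\theta_k$. Using extra coins, we may therefore mark every key as *unlucky at $k$* with probability exactly $\theta_k$, so that every inaccurate estimate is marked and the marks are independent of each other and of the errors.

For $x\ne x_1$, let $e(x)$ be the stage $k$ with $x\in W_k\setminus W_{k/2}$, and let $e(x_1)=1$. Call $x$ a *rogue* if there is a stage $k$ such that $x$ is noisy at $k$ and unlucky at all stages $k'$ with $e(x)\ge k'>k$. Writing $e=e(x)$, this has probability at most

$$\sum_{i\ge0}\beta(2^ie)+\sum_{i\ge1}p^i\beta(e/2^i)\le3\beta(e).$$

At most $3k$ keys have $e(x)=k$, so the number $Z$ of rogues satisfies $\mathbf EZ\le\sum_k9k\beta(k)=O(\lambda)$.

Let $G$ be the event that, for every $k=k_0/2,\dots,1/2$,

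(a) fewer than $k/64$ keys of $U_k$ are ever unlucky, and

(b) fewer than $k/64$ keys $x\notin W_k$ are unlucky at all of the stages $e(x),e(x)/2,\dots,2k$.

A key is ever unlucky with probability at most $2p$, so (a) fails with probability $O(p/k)$ by Chebyshev's inequality. The count in (b) has mean at most $\sum_{i\ge1}3\cdot2^ik\,p^{i-1}\theta_{2k}=O(k\theta_{2k})$, so (b) fails with probability $O(\theta_{2k})$. Summing over $k$ gives $\Pr[G]=1-O(p)$.

**Lemma 2.4.** *If $G$ holds, then $M_k$ is sound for every $k>64Z$.*

*Proof:* The set $M_{k_0}$ is sound. Assume that all sets before $M_k$ are sound, and let $x$ be a key that is not a rogue.

If $x\in U_k\setminus M_k$, then $x$ was removed at a stage $k'\ge e(x)$. It was not noisy there, so by Lemma 2.3 it was unlucky. Thus it is counted in (a).

If $x\in M_k\setminus W_k$, then by Lemma 2.3 it was noisy or unlucky at each of the stages $e(x),\dots,2k$. The first noisy stage among these would make it a rogue, so there is none. Thus it is counted in (b).

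Both set differences therefore have size less than $Z+k/64<k/32$. ∎

**Theorem 2.2.** *Under $(t,p)$-errors with $t\ge2$ and $p\le p_0$, the maximum can be found in $O(n\log(1/p))$ time with probability at least $1/(1+O(\lambda))$. For $n\ge p^{-4}$, no algorithm guarantees more than $1/(1+\Omega(\lambda))$.*

*Proof:* With probability $1-O(\lambda)$, the event $G$ holds and $Z=0$. Then $M_{1/2}$ is sound, so it equals $\{x_1\}$. This proves the first claim when $\lambda$ is below a small constant.

Otherwise choose a power of two $k=\Theta(\lambda)$, $k\ge1$, with $\Pr[64Z\ge k]\le1/4$. Stop before stage $k$, or immediately if $k\ge k_0$, and output a random member of $M$. With probability $3/4-O(p)$, the event $G$ holds, $64Z<k$, and $x_1$ is neither a rogue nor ever unlucky. Then $x_1\in M$ and $|M|\le3k$, so we succeed with probability $\Omega(1/\lambda)$.

For the second claim, Theorem 2.1 supplies the term $q\log n$. The term $p$ is needed even for independent errors, since only one comparison depends on the order of the two largest keys. ∎

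## 3 Sorting

We keep the notation $h=\lfloor t/2\rfloor$ and $d(x)$. The upper bound uses the refinement scheme of [6], with sliding windows as in [5] and a moment bound in place of the Chernoff bound. The main point of this section is that no algorithm is more accurate.

**The algorithm.** We maintain estimates $g(x)$ with $|g(x)-d(x)|\le k$, starting from $g=0$ and $k=n$. While $k$ exceeds a target $D$, we replace every $g(x)$ by

$$|\{y:g(y)<g(x)-2k\}|+|\{y:|g(y)-g(x)|\le2k,\ y\text{ is reported larger than }x\}|$$

and halve $k$. At the end we sort by $g$.

**Analysis.** Keys whose estimates differ by more than $2k$ are ordered correctly by their estimates. All other pairs are at most $4k$ ranks apart. The invariant is therefore preserved if every key has fewer than $k/2$ errors with the at most $8k$ other keys within $4k$ ranks of it.

For $p\le1/32$, this number of errors has mean at most $k/4$. Its $2h$-th central moment is the same as for independent bits, and integrating Hoeffding's inequality bounds it by $(8hk)^h$. So the number reaches $k/2$ with probability at most $(128h/k)^h$. Over all keys and rounds, the failure probability is at most $2n(128h/D)^h$.

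While the invariant holds, a round costs $O(nk+n\log n)$ time, and we abort if it costs more. In the output, only keys at most $2D$ ranks apart can be inverted, so the dislocation is at most $2D$. Choosing $D=128h(2n/\delta)^{1/h}$ gives the first part of the following theorem.

**Theorem 3.1.** *Let $t\ge2$.*

*(i) Under $(t,p)$-errors with $p\le1/32$, dislocation $O(h(n/\delta)^{1/h})$ can be achieved with probability $1-\delta$ in $O(n^2)$ time.*

*(ii) There is an absolute constant $A'$ such that the following holds for $0<p\le1/2$ and $n^{1/h}\ge A'/p^3$. There are $(t,p)$-errors under which every algorithm, given the keys in random order, has dislocation $\Omega(p^2hn^{1/h})$ with probability at least $1-1/e$.*

*Proof of (ii):* Let $A'=384A/c$, $D=\lfloor cp^2hn^{1/h}/192\rfloor$ and $\alpha=48/n$. Then $D\ge Ah/p\ge2$ and $a(4D)\ge p(48/p)^h/n\ge\alpha$. Since $n^{1/h}\ge2$, we have $hn^{1/h}\le n$, and so $D\alpha\le1/2$.

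Form $\lfloor n/(3D)\rfloor\ge n/(6D)$ disjoint blocks of $3D$ consecutive keys. Apply the construction of Section 2 independently in each block, with $m=D$, with $\alpha_i=\alpha$ for $2D<i\le3D$, and with $\alpha_i=0$ otherwise. All remaining comparisons fail independently with probability $p$.

Call a block *hard* if it has exactly two champions and no collision. This has probability at least $D\alpha(1-D\alpha)(1-1/D)\ge D\alpha/4$. Suppose there are $H$ hard blocks, and reveal everything except which champion is which in these blocks. By Lemma 2.2, all $2^H$ possibilities are equally likely given the answers.

The two champions of a hard block are at least $2D$ ranks apart. Hence an output has dislocation less than $D$ for at most one of the possibilities. The probability of this is at most

$$\mathbf E\,2^{-H}\le(1-D\alpha/8)^{n/(6D)}\le1/e .\qquad∎$$

For fixed $p$, the two bounds match whenever $2\le t\le c_p\log n$, where $c_p>0$ depends only on $p$. If $t=o(\log n)$, then $hn^{1/h}=\omega(\log n)$. If $t=\Omega(\log n)$, then (i), with $h$ capped at $\lceil\log n\rceil$, gives dislocation $O(\log n)$.

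## 4 Searching

We are given a correctly sorted array of length $n$ and seek the number $r$ of entries smaller than a query key. The correct answer at position $i$ is "yes" if $i\le r$ and "no" otherwise. We extend the array to all integers by error-free answers.

We use the noisy binary search of Feige et al. [4]. It locates the boundary in a monotone sequence of $N$ bits with probability $1-\delta$ in $O(\log(N/\delta))$ time, provided that each probe errs independently with probability at most $1/4$.

**Theorem 4.1.** *Under $(2,p)$-errors with $p\le1/8$, the number $r$ can be found with probability $1-O(p)$ in $O(\log n+\log(1/p)\log\log n)$ time. Under $(1,p)$-errors with any fixed $p>0$, no algorithm guarantees success probability above $1/2+o(1)$.*

*Proof:* We maintain an integer $z$ with $|z-r|\le2\cdot2^g$, starting from $z=0$ and $g=\lceil\log_2n\rceil$. A round replaces $g\ge1$ by $g'=\lfloor2g/3\rfloor$.

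Cut the integers into blocks at the multiples of $2^{g'}$. Call a block *bad* if more than a quarter of its answers are wrong. By Chebyshev's inequality, this has probability $O(p2^{-g'})$. The probability that some block within distance $12\cdot2^g$ of $r$ is bad is thus $O(p2^{g-2g'})=O(p2^{-g/3})$. The sum over all rounds is $O(p)$. Fix errors for which no such block is bad.

The round uses the blocks contained in $[z-10\cdot2^g,z+10\cdot2^g]$ and splits them into three classes by their index modulo 3. At most one block contains both $r$ and $r+1$. In each class without such a block, the correct answers form a monotone sequence that contains both values. Reading a random position of a block is then an independent probe with error probability at most $1/4$.

In every class we run the search of [4] with $\delta=p2^{-g}$ and record the right end of the last "yes" block. Except with probability $2\delta$, two of the three results are within $2\cdot2^{g'}$ of $r$. Their median is then also within this distance, and it becomes the new $z$. A round takes $O(g+\log(1/p))$ time, which gives the time bound. When $g=0$, we read positions $z-2,\dots,z+2$. They are within distance 4 of $r$, and all such positions are correct with probability at least $1-9p$.

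For $t=1$, choose $r\in\{0,\dots,n\}$, a side, and $u\in\{1,\dots,\lceil1/p\rceil\}$ uniformly at random, and put $k=3^u$. If the side is right, falsify the array positions in $(r+k,r+2k]$. If it is left, falsify those in $(r-2k,r-k]$. For fixed $r$, all these intervals are disjoint, so each answer is wrong with probability at most $p$.

The equally likely choices $(r,\text{right},u)$ and $(r+2k,\text{left},u)$ produce the same table. All but an $o(1)$ fraction of the choices are paired in this way. ∎

## 5 Linear Programming in the Plane

We seek the lowest point $z^*$ that lies on or above given *floors* and on or below given *ceilings*, and we assume that it exists. A *vertex* is the intersection of any two of the $n$ lines. By *general position* we mean that the slopes are finite, nonzero and distinct, and that different pairs of lines meet at different abscissae. The task is to name the two lines through $z^*$. Every subfamily containing these two lines has the same optimum.

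**Error Model.** As in [6], the order and signs of the slopes are known, and there are two primitives. SideComparator tells which of two vertices lies further left. VerticalComparator tells which of two lines is higher at the abscissa of a vertex. The arguments may share lines. The only possible tie, between the two lines that define the vertex, needs no query.

**Theorem 5.1.** *Under $(2,p)$-errors with $p\le p_0$, a planar linear program in general position can be solved in polynomial time with probability $1-O(p^{1/25})$. Under $(1,p)$-errors with $n\ge2+4/p$, no algorithm guarantees success probability above $1/2$.*

We start with the lower bound. Take an instance consisting of floors only. Choose one of the $n-2$ non-optimal floors at random, and raise it until it passes above $z^*$, keeping general position. This changes the optimal pair. A query involves at most four lines, so the answers for the new instance are answers with $(1,p)$-errors for the old one. They are also error-free answers for the new instance, and no output is right for both.

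**An Error-Free Algorithm.** For the upper bound we simulate the following variant of Megiddo's method [8]. A phase starts with a family of $m>m_0=p^{-1/5}$ lines, which has $N=\binom m2$ vertices.

```
Phase
1. pair up the floors or the ceilings, whichever are more numerous, at random
2. choose a pivot v uniformly among all N vertices; if v = z*, end the phase
3. decide on which side of v the vertex of each pair lies
4. decide on which side of v the optimum lies
5. from each pair whose vertex is strictly on the other side, delete the
   constraint that is weaker on the side of the optimum
```

The slopes tell which constraint is weaker, and a deleted line does not pass through $z^*$.

The vertex $u$ of a pair is uniform among $N'\ge N/5$ vertices. If $u$ is the $i$-th of these on its side of $z^*$, then at least $i-1$ pivots separate it from $z^*$. So each pair loses a line with probability $\Omega(1)$, and a phase deletes $\Omega(m)$ lines in expectation. Consequently, for each $j$, the expected number of phases with $2^j<m\le2^{j+1}$ is $O(1)$.

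**Lemma 5.1.** *Fix a family of $m>m_0$ lines that contains the optimal pair. Under $(2,p)$-errors with $p\le p_0$, a phase can be simulated in polynomial time. With probability $1-O(m^{-1/5})$, the result equals that of the error-free phase with the same random choices.*

*Proof:* Let $L$ be a power of two with $m^{1/4}\le L<2m^{1/4}$.

*Line 3.* Let $\sigma(u)$ be the rank of the vertex $u$ from the left, minus the rank of $v$. Put $V_k=\{u:|\sigma(u)|<5k/4\}$, so that $|V_k|\le3k$ for $k\ge L$.

We run a two-sided version of HalvingMax. Start with the set $M$ of all vertices, and let $k$ run through the powers of two, from the least one that is at least $N$ down to $2L$. Let $S(u)$ count the vertices of $M$ reported left of $u$. Keep $u$ if $|S(u)-S(v)|<k/2$. Otherwise remove it, and label it left or right according to the sign of $S(u)-S(v)$. Let $J$ be the final set.

Call $u$ *faulty* if, at some stage $k$, it lies in $V_k$ and has at least $k/64$ errors with $V_k$. For fixed $u$ and $k$, this has probability $O(1/k)$ by Chebyshev's inequality. So the number $Z$ of faulty vertices has mean $O(\log m)$. With probability $1-O(\log m/L)$, we have $Z\le L/64$ and $v$ is not faulty. Assume that this is the case.

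We claim that, at the start of stage $k$, all vertices in $M\setminus V_k$ are faulty, and so are all removed vertices with $|\sigma|<3k/4$. This holds initially. Suppose it holds at stage $k$, and let $u\in M$ not be faulty. The error-free value of $S(u)-S(v)$ has the sign of $\sigma(u)$, and its absolute value lies between $\min\{|\sigma(u)|,5k/8\}-Z$ and $|\sigma(u)|$. Errors change it by at most $2(k/64+Z)$.

Since $k/32+3Z<k/8$, the vertex $u$ is kept if $|\sigma(u)|<3k/8$ and removed if $|\sigma(u)|\ge5k/8$. If it is removed, its label is correct. This proves the claim, also for the final set with $k=L$. In particular,

$$|J|\ge L/2,\qquad |J\setminus V_L|\le L/64 .$$

The pairing is independent of $v$ and of the errors. So the probability that the vertex of some pair is faulty or lies in $V_L$ is $O(mL/N)=O(L/m)$. Otherwise, the vertices of all pairs are labeled correctly.

*Line 4.* Call a vertex *critical* if it is of one of three kinds:

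- it joins two floors and has fewer than $300L$ floors above it,
- it joins two ceilings and has fewer than $300L$ ceilings below it,
- it is feasible and joins a floor and a ceiling.

An arrangement of $m$ lines has $O(ms)$ vertices with at most $s\ge1$ lines above them [2]. By convexity, there are at most two vertices of the third kind. Hence there are $O(mL)$ critical vertices, and $V_L$ contains one with probability $O(mL^2/N)=O(m^{-1/2})$. Assume that it contains none. In particular, $v\ne z^*$.

We compare two lines by the majority of the answers of VerticalComparator at the vertices of $J$. Call a pair of lines *stable* if its vertex is not in $V_L$. A stable pair has the same order at all vertices of $V_L$. If its majority is wrong or tied, then at least $L/4-L/64\ge L/5$ of its answers at $V_L$ are wrong.

Run HalvingMax on the floors, using these majority comparisons and exact counts instead of estimates. The true order is by height just to the right of $v$, and it defines sets $W_k$ as in Section 2. By Lemma 2.3 and induction, we obtain the highest floor unless, for some $k$, a floor $x\in W_k$ is noisy at $k$.

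Such a floor forms at most $k/64$ unstable pairs with other floors. For $k\ge192L$, this follows from $|V_L|\le3L$. For $k<192L$, fewer than $240L+3L$ floors lie above $x$ at any abscissa of $V_L$, so an unstable pair would have a critical vertex.

If $x$ is noisy at $k$, there are therefore at least $kL/320$ wrong answers among the at most $9kL$ queries that compare $x$ with a member of $W_k$ at a vertex of $V_L$. This set of queries does not depend on the errors, so Chebyshev's inequality bounds the probability by $O(1/(kL))$. The sum over all $k$ and $x\in W_k$ is $O(\log m/L)$.

We have thus found the highest floor $\ell$. If there are ceilings, we find the lowest ceiling $\ell'$ in the same way. Since $V_L$ has no critical vertex, both lines remain extreme throughout $V_L$ and form a stable pair. Their majority comparison fails with probability $O(1/L)$.

If $\ell$ is below $\ell'$, or there is no ceiling, then the optimum lies in the direction in which $\ell$ descends. Otherwise it lies in the direction in which $\ell-\ell'$ decreases. The slopes determine both directions. All failure probabilities add up to $O(m^{-1/4}\log m)=O(m^{-1/5})$. ∎

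*Proof of Theorem 5.1:* It remains to assemble the upper bound. The families that occur in the error-free run depend only on the coins, so Lemma 5.1 applies to each of them. The simulation deviates from this run with probability $O(\sum_{2^{j+1}>m_0}2^{-j/5})=O(m_0^{-1/5})$. If $n>m_0$, we give up after $n$ phases, which adds $O(\log n/n)=O(m_0^{-1/5})$ to the failure probability.

The final family of the error-free run has at most $m_0$ lines. All queries on it are correct with probability $1-O(pm_0^4)=1-O(p^{1/5})$. We test each of its vertices for feasibility and output the feasible vertex that is the optimum of its own two constraints, a property determined by their slopes and types. The total failure probability is $O(p^{1/25})$. ∎
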